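# Polynomial-time Recovery of Dependent Sources with Independent Support

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovering latent sources from an unknown linear mixture is a basic problem in representation learning. Efficient algorithms are known when the sources are independent. Bounded component analysis and support-based disentanglement ask only that the joint support be a product of intervals. This makes the sources identifiable, but to our knowledge it has remained open whether they can be found efficiently. We give a polynomial-time algorithm under two quantitative conditions: the density of each source given the others is bounded above and below, and the source covariance is bounded below. No moment has to vanish or factorize. The conditions allow arbitrary hidden confounders and bounded-width Markov random fields of any order at any temperature. After polynomially many samples, the error decays as $(\log n)/n$. The algorithm maximizes a determinant over a sum-of-squares relaxation and rounds the solution with linear programs. The analysis uses importance weights that make a few sources at a time independent of the rest.

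## 1 Introduction

Many learning problems assume that observations are mixtures of meaningful latent factors. The best understood case is independent component analysis (ICA), where the mixture is linear and the factors are independent (Comon, 1994). Polynomial-time algorithms for ICA go back to Frieze et al. (1996). Real factors, however, often share causes or influence one another.

A well-studied alternative is *independent support*: every combination of factor values is possible, although some combinations are more likely than others. This condition underlies bounded component analysis (Cruces, 2010; Erdogan, 2013) and recent work on disentanglement (Wang & Jordan, 2021; Roth et al., 2023; Ahuja et al., 2023). For bounded sources, identifiability is geometric. The observations fill a parallelotope, and its facets determine the sources.

This argument does not give an algorithm. In dimension $d$, the convex hull of polynomially many samples covers an exponentially small fraction of the parallelotope, and the usual volume objectives are nonconvex. Moment methods also lose their justification, since the cumulant tensors of dependent sources need not be diagonal.

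In this paper, we show that a quantitative form of independent support suffices for polynomial-time recovery. One could make all sources independent by reweighting, but the weights are unknown and can be exponentially large. Weights that decouple a constant number of sources are bounded, and we need them only in the analysis. They show that a convex relaxation of the volume objective is nearly tight. They also show that a linear program turns a rough estimate of a source into an accurate one.

### 1.1 Overview of Results

**Assumption 1.1** (Linear mixture). We observe i.i.d. copies of $X=AS+x_0$, where $S\in[-1,1]^d$ and $A$ is invertible. The matrix $A$, the vector $x_0$ and the law of $S$ are unknown.

Other intervals reduce to $[-1,1]$ by rescaling. A tall matrix of full column rank reduces to a square one by restricting to the affine hull of the data.

**Problem 1.1** (Efficient recovery of dependent sources). Using time and samples polynomial in $d$ and $1/\varepsilon$, find affine functions of $X$ that equal $S_1,\dots,S_d$ up to order, signs and uniform error $\varepsilon$.

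**Theorem 1.1** (Informal version of Theorem 5.3). Fix $\alpha>0$. Suppose that the density of each source given the others is within a factor $1/\alpha$ of uniform, and that $\mathrm{Cov}(S)\succeq\alpha I$. Then Problem 1.1 can be solved. With $n\ge d^{C(\alpha)}$ samples the error is $O(d^{7/2}(\log n)/n)$, whatever the condition number of $A$.

The main step concerns affine functions that resemble a source, in that they take values in $[-1,1]$ and have substantial mass near the endpoints. Dependence can create such functions that are unrelated to any single source. We show that their effect is confined to few directions.

**Theorem 1.2** (Informal version of Theorems 5.1 and 5.2). For every $\tau>0$ there is an exceptional subspace of dimension at most $\tau d$ with the following properties.

- Modulo this subspace, the coefficient vector of a function that resembles a source is close to a vector of length at most about one. Length near one is possible only near a signed coordinate vector.
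- This fact has a sum-of-squares proof whose degree does not depend on $d$. Consequently, a relaxed solution of maximum determinant can be rounded to a true source.

### 1.2 Related Works

**ICA and its relaxations.** Frieze et al. (1996) and Nguyen & Regev (2006) learn a parallelotope from uniform samples. Later algorithms handle Gaussian noise and overcomplete mixtures (Arora et al., 2012; Goyal et al., 2014). They all use independence, at least for low-order moments. Mesters & Zwiernik (2024) replace independence by patterns of zeros in moment or cumulant tensors. Barak et al. (2015) and Ma et al. (2016) allow dependent sparse sources whose non-square moments vanish. We assume no moment identities.

**Bounded component analysis and independent support.** Cruces (2010) and Erdogan (2013) separate dependent bounded sources through geometric criteria. Tatli & Erdogan (2021) and Hu & Huang (2023) prove identifiability for determinant and minimum-volume criteria when the sample is sufficiently scattered. Wang & Jordan (2021) and Ahuja et al. (2023) prove identifiability from independent support. These are the closest results to ours, and our objective relaxes the same volume criterion. They characterize solutions of nonconvex problems. We know of no earlier polynomial bound on both time and samples for a comparable class of dependent sources.

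**Importance weighting.** Weights that make covariates independent are used in stable learning (Shen et al., 2020). Xu et al. (2022) show that, under such weights, least squares assigns coefficient zero to any covariate on which the regression function does not depend. Our identity (6) is a quantitative one-coordinate form of this fact. Decoupling one variable by reweighting also underlies interaction screening (Vuffray et al., 2016). Bedychaj et al. (2019) use data weighting in ICA with independent sources.

**Convex relaxations.** Our Gaussian rounding and its variance bound come from Ma et al. (2016). Peak-constrained convex programs appear in blind equalization (Vembu et al., 1994), and Bahmani & Romberg (2017) refine a rough "anchor" by convex programming. The new ingredient here is the certificate of Theorem 5.1, together with its use in a determinant bound.

## 2 Preliminaries

**Notations.** Let $d\ge2$ and let $P$ be the law of $S$. Densities are taken with respect to the uniform probability measure on $[-1,1]$ or its powers. The norm $\|\cdot\|$ is the Euclidean or operator norm. The letter $C$ denotes constants that depend only on $\alpha$.

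An affine function of $X$ is also an affine function of $S$. We always write it as
$$\ell=a_0+\langle a,S\rangle .$$
Our algorithm is invariant under affine changes of coordinates, so the analysis may take $X=S$. The derivative of $\ell$ in a direction $u$ is then $\partial_u\ell=\langle a,u\rangle$. We put
$$\|\ell\|_{L^2}=(\mathbb E\ell^2)^{1/2},\qquad \|\ell\|_\infty=|a_0|+\|a\|_1,\qquad \ell_{-I}=\ell-\sum_{i\in I}a_iS_i .$$
Note that $\|\ell\|_\infty$ is the maximum of $|\ell|$ on the cube.

**Basic assumptions.** The following hold throughout for a known constant $\alpha\in(0,1)$.

**Assumption 2.1** (Bounded conditional densities). $S$ has a density, and $\alpha\le p(s_i\mid s_{-i})\le1/\alpha$ for all $i$ and all $s\in[-1,1]^d$.

**Assumption 2.2** (Non-degenerate covariance). $\Sigma:=\mathrm{Cov}(S)\succeq\alpha I$.

Since $|\ell-\mathbb E\ell|\le2\|a\|_1$, Assumption 2.2 gives
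$$\|a\|^2\le\|\ell\|_{L^2}^2/\alpha,\qquad \|\ell\|_\infty\le3\sqrt{d/\alpha}\,\|\ell\|_{L^2}.\tag{1}$$

**Proposition 2.1.** Both assumptions hold in the following cases.

1. The sources are independent given an arbitrary hidden variable, with conditional densities in $[\alpha_0,1/\alpha_0]$. One can take $\alpha=\alpha_0/3$.
2. The density is proportional to $\exp(\sum_e\psi_e(s_e))$, where $e$ ranges over subsets of $[d]$ and the measurable potentials satisfy $\sum_{e\ni i}\sup|\psi_e|\le\lambda$ for every $i$. One can take $\alpha=e^{-2\lambda}/3$.

*Remark 2.1.* The width $\lambda$ may be any constant, so no correlation decay is assumed. The second case includes causal models with bounded out-degree whose mechanisms have densities bounded above and below. Under our assumptions, the total correlation of the sources and the top eigenvalue of $\Sigma$ can be of order $d$.

## 3 Bounded Affine Functions under Independence Weights

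This section shows how to refine a rough estimate of a source and how to check the result. All proofs are in Appendix A.

**Definition 3.1** (Independence weights). For $I\subseteq[d]$, let $w_I(s)=1/p(s_I\mid s_{-I})$. Write $w_i=w_{\{i\}}$.

Under the weighted distribution $w_IP$, the sources in $I$ are uniform, mutually independent and independent of $S_{-I}$. The law of $S_{-I}$ is unchanged. The density of one source given any subset of the others is an average of full conditional densities. The chain rule therefore gives
$$\alpha^{|I|}\le w_I\le\alpha^{-|I|}.\tag{2}$$

**Definition 3.2** (Bounded functions and anchors). An affine function $\ell$ is *$\zeta$-bounded* if $P(|\ell|>1)\le\zeta$. A direction $u$ is an *anchor* for $S_i$ if $|\partial_u\ell-a_i|\le\|\ell\|_{L^2}/6$ for every affine $\ell$.

**Lemma 3.1.** If $\ell$ is $\zeta$-bounded, then for every $I$ and $t\in(0,1)$,
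$$P\big((1-t)\|a_I\|_1+|\ell_{-I}|>1\big)\le\Big(\frac2{\alpha t}\Big)^{|I|}\zeta .\tag{3}$$
In particular, $\|a_I\|_1\le1/(1-t)$ whenever the right side is less than one.

**Theorem 3.2** (Refinement). Let $0<\zeta\le\alpha^3/(40d^2)$ and let $u$ be an anchor for $S_i$. If $\ell$ is $\zeta$-bounded and $\partial_u\ell\ge\partial_uS_i-\zeta$, then $\|\ell-S_i\|_\infty\le Cd^{5/2}\zeta$.

**Theorem 3.3** (Verification). Let $0<\eta\le1/2$ and $\zeta\le\alpha^3\eta^3/128$. Suppose that $\ell$ is $\zeta$-bounded, and that both $P(\ell\ge1-\eta)$ and $P(\ell\le-1+\eta)$ are at least $\alpha\eta/16$. Then, for some index $i$ and sign $\sigma$,
$$\|\ell-\sigma S_i\|_\infty\le32d\sqrt{\eta/\alpha^3}.$$

It therefore suffices to generate an anchor for a new source with inverse-polynomial probability.

## 4 The Recovery Algorithm

### 4.1 The Convex Relaxation

The parameters are fixed in the following order, and all constants depend only on $\alpha$.

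1. Take a small constant $\tau>0$, and let $K$ be the least odd integer with $K\ge\tau^{-2}$.
2. Take a large integer $R$, used only in the analysis, and then a large even integer $D$.
3. Put $\eta=d^{-C_0}$, $\zeta=d^{-C_1}$ and $n_0=\lceil d^{C_2}\log(2/\delta)\rceil$, with $C_0,C_1,C_2$ successively large. Here $\delta$ is the failure probability.

Let $\hat{\mathbb E}$, $\hat P$ and $\hat\Sigma$ be the empirical expectation, law and covariance of the first $n_0$ samples $x^{(1)},\dots,x^{(n_0)}$. Regard the $d+1$ coefficients of $\ell$ as indeterminates, and impose
$$-1\le\ell(x^{(j)})\le1\ \ (j\le n_0),\qquad \frac{3\alpha}4\le K\,\hat{\mathbb E}\ell^{K-1}\le\frac3{2\alpha},\qquad \hat{\mathbb E}\ell^{2K}\le\frac1{\alpha K}.\tag{4}$$
Each inequality says that a *constraint polynomial* is nonnegative. The moment constraints say that $\ell$ has about as much mass near the endpoints as a source has.

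**Definition 4.1** (Pseudo-expectation). A pseudo-expectation is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $D$ with two properties. First, $\tilde{\mathbb E}1=1$. Second, $\tilde{\mathbb E}[f^2h]\ge0$ whenever $h$ is a product of constraint polynomials, possibly empty, and $\deg(f^2h)\le D$.

For an $m$-dimensional space $V$ of directions, define the quadratic form $Q(u)=m\,\tilde{\mathbb E}[(\partial_u\ell)^2]$ on $V$. We solve the convex program
$$\max_{\tilde{\mathbb E}}\ \log\det Q\qquad\text{subject to}\qquad Q(u)\ge\frac\alpha4\,u^{\mathsf T}\hat\Sigma^{-1}u\quad\text{for all }u\in V.\tag{5}$$
The determinant is computed in any fixed basis of $V$. A change of basis only adds a constant to the objective.

### 4.2 Rounding and Verification

Let $\mathrm{LP}(u)$ be the linear program that maximizes $\partial_u\ell$ subject to $|\ell|\le1$ on a specified sample. We solve it to additive accuracy $1/n$.

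Given a list $\mathcal L$ of functions already found, we say that $\ell$ *passes the test* if

- $\hat P(\ell\ge1-\eta)\ge\alpha\eta/8$ and $\hat P(\ell\le-1+\eta)\ge\alpha\eta/8$, and
- $\hat{\mathbb E}(\ell-\ell')^2\ge\alpha/4$ and $\hat{\mathbb E}(\ell+\ell')^2\ge\alpha/4$ for every $\ell'\in\mathcal L$.

**Algorithm 1** (Recovery of dependent sources). The input is $n\ge n_0$ samples. Start with $\mathcal L=\emptyset$.

1. For $m=d,d-1,\dots,1$:
   - Let $V=\{u:\partial_u\ell'=0\text{ for all }\ell'\in\mathcal L\}$. Find a feasible point of (5) whose value is within $\tau$ of the maximum.
   - Take a $Q$-orthonormal basis $u_1,\dots,u_m$ of $V$. Let $b=(\partial_{u_1}\ell,\dots,\partial_{u_m}\ell)$, a vector of linear forms in the indeterminates.
   - Run $n_0$ trials. In each, draw an $m\times m$ matrix $G$ with independent standard Gaussian entries, and compute a top unit eigenvector $y$ of
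   $$\Phi(G)=m\,\tilde{\mathbb E}\big[(b^{\mathsf T}Gb)\,bb^{\mathsf T}\big].$$
   Put $u=\sum_jy_ju_j$ and solve $\mathrm{LP}(u)$ on the first $n_0$ samples.
   - Add to $\mathcal L$ one solution that passes the test. Stop with failure if there is none.
2. Write $\mathcal L=(\ell'_1,\dots,\ell'_d)$ and find directions $u'_j$ with $\partial_{u'_j}\ell'_k=\mathbf 1\{j=k\}$. Output the solutions of $\mathrm{LP}(u'_j)$ on all $n$ samples.

## 5 Theoretical Analysis of the Algorithm

### 5.1 Properties of the Relaxation

Call the first $n_0$ samples *good* if

- every halfspace has empirical probability within $\zeta/2$ of its probability, and
- every monomial in $S$ of degree at most $2K$ has empirical mean within $\zeta$ of its mean.

If the sample is good and $|\ell|\le1$ on it, then $\ell$ is $\zeta$-bounded.

For polynomials in the coefficients of $\ell$, write $f\sqsubseteq g$ if $g-f$ is a sum of terms of the form "a square times a product of constraint polynomials". We require the degree of each term to be bounded in terms of $\alpha$ and $\tau$ alone. We choose $D$ larger than all the degrees that occur in the proofs. Thus $f\sqsubseteq g$ implies $\tilde{\mathbb E}f\le\tilde{\mathbb E}g$.

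**Theorem 5.1.** Suppose the sample is good, and let $U\subseteq[d]$ have size $m$. There are an orthogonal projection $\Pi$ on $\mathbb R^U$ of rank at least $(1-\tau)m$ and a vector $r=(r_i)_{i\in U}$ of polynomials of bounded degree such that
$$\|\Pi(a_U-r)\|^2\sqsubseteq O(\tau),\qquad \|r\|^2\sqsubseteq1+O(\tau),\qquad 3\|r\|^2-\sum_{i\in U}r_i^4\sqsubseteq2+O(\tau).$$
The constants in $O(\cdot)$ depend on $\alpha$ but not on $\tau$.

*Remark 5.1.* The proof regresses $\ell^K$ on $S_i$ under the weight $w_i$. The weighted least squares coefficient is $g_i=3\,\mathbb E[w_iS_i\ell^K]$. Under this weight $S_i$ is uniform and independent of the other sources, so integration by parts gives
$$g_i=a_i\kappa_i,\qquad \kappa_i=K\,\mathbb E\big[\tfrac32(1-S_i^2)\,w_i\,\ell^{K-1}\big].\tag{6}$$
When $a_i$ is small, $\kappa_i$ is close to $K\,\mathbb E\ell^{K-1}$, which is bounded below. On the other hand, $\mathbb E\ell^{2K}=O(1/K)$, so the vector $g$ is small outside a few directions. Hence the small coefficients of $\ell$ are negligible outside those directions. Lemma 3.1 controls the large coefficients.

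A subspace of dimension $\tau m$ can contribute little to $\frac1m\log\det Q$. A solution of (5) must therefore put nearly all its weight near true sources, which makes rounding possible.

**Theorem 5.2.** Suppose the sample is good. Suppose $\mathcal L$ consists of $d-m$ functions that are within $\tau/d$ in $\|\cdot\|_\infty$ of distinct sources, up to sign. Then (5) is feasible. Moreover, there is a source $S_i$ not yet represented in $\mathcal L$ such that, with probability at least $d^{-C}$ in each trial, $u$ or $-u$ is an anchor for $S_i$.

### 5.2 Non-asymptotic Properties

**Theorem 5.3.** Suppose Assumptions 1.1, 2.1 and 2.2 hold, and let $n\ge n_0$. With probability at least $1-\delta$, Algorithm 1 outputs affine functions $\ell_1,\dots,\ell_d$ such that, for some permutation $\pi$ and signs $\sigma_j$,
$$\max_j\|\ell_j-\sigma_jS_{\pi(j)}\|_\infty\le C\,d^{5/2}\,\frac{d\log n+\log(1/\delta)}n .$$
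The algorithm uses $(d\log(2/\delta))^{C}n^{O(1)}$ arithmetic operations, where the exponent of $n$ is absolute.

*Remark 5.2.* Let $W$ be the matrix whose rows are the linear parts of the outputs, viewed as functions of $X$. The theorem says that $WA$ is close to a signed permutation matrix. Thus the mixing matrix is recovered as well.

## 6 Discussions

We have shown that bounded linear mixtures can be separated in polynomial time without independence, sparsity or a parametric model of the dependence.

**Dependence on $\alpha$.** The exponent in Theorem 5.3 depends on $\alpha$, and we have not tried to make it small. No fixed number of moments can work for all $\alpha$. Indeed, given $k$, rescale the Gauss–Hermite rule with $k+1$ nodes so that it lies in $(-1,1)$. It matches the first $k$ moments of a Gaussian. Spread each atom over a short interval and add a little uniform mass. The Vandermonde matrix is invertible, so a small change in the positive weights restores these moments. For i.i.d. sources with the resulting density, all orthogonal matrices $A$ give the same moments up to order $k$.

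**Applicable scenarios and limitations.** The result concerns noiseless linear mixtures whose source densities stay positive up to the endpoints. It does not cover constant-level noise or more sources than observed coordinates. Assumption 2.2 is automatic for the models of Proposition 2.1, but it does not follow from Assumption 2.1 with a dimension-free constant. The density proportional to $\exp(-|\sum_is_i|)$ is an example. We do not know whether Assumption 2.2 can be removed.

## A Omitted Proofs

### A.1 Proof of Proposition 2.1

In the first case, let $Z$ be the hidden variable. The density $p(s_i\mid s_{-i})$ is an average of the densities $p(s_i\mid Z)$, which gives Assumption 2.1. A density bounded below by $\alpha_0$ has variance at least $\alpha_0/3$. Hence $\Sigma\succeq\mathbb E\,\mathrm{Cov}(S\mid Z)\succeq(\alpha_0/3)I$.

In the second case, the conditional densities lie in $[e^{-2\lambda},e^{2\lambda}]$. For the covariance we use the coupling of Edwards & Sokal (1988). Put $\bar\psi_e=\psi_e+\sup|\psi_e|\ge0$. Given $S$, mark each $e$ independently with probability $1-\exp(-\bar\psi_e(S_e))$. The joint density of $S$ and the marks is proportional to
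$$\prod_{e\text{ marked}}\big(\exp(\bar\psi_e(s_e))-1\big).$$
Condition on the marks and on the coordinates that belong to marked sets. The remaining coordinates are then independent and uniform. Each coordinate is among them with probability at least $e^{-2\lambda}$. The law of total covariance gives $\Sigma\succeq(e^{-2\lambda}/3)I$. ∎

### A.2 Proof of Lemma 3.1

The event in (3) depends only on $S_{-I}$, so it has the same probability under $P$ and $w_IP$. Condition on a value of $S_{-I}$ in this event, and set $\mathrm{sgn}(0)=1$. Under $w_IP$, with probability $(t/2)^{|I|}$, every $S_i$ with $i\in I$ lies within $t$ of $\mathrm{sgn}(a_i)\,\mathrm{sgn}(\ell_{-I})$. In that case $|\ell|>1$. By (2), the event $|\ell|>1$ has weighted probability at most $\alpha^{-|I|}\zeta$. This proves (3).

If $(1-t)\|a_I\|_1>1$, the event in (3) is certain. This proves the last claim. ∎

### A.3 Proof of Theorem 3.2

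Put $t=20d^2\zeta/\alpha^3\le1/2$ and $\gamma=1-(1-t)|a_i|$. Lemma 3.1 gives
$$P(|\ell_{-i}|>\gamma)\le\frac{\alpha^2}{10d^2}\le\frac12 .$$
In particular, $\gamma\ge0$ and $|a_i|\le2$.

For $j\ne i$ with $a_j\ne0$, conditioning on $S_{-j}$ shows that $P(|\ell_{-i}|\le\gamma)\le\gamma/(\alpha|a_j|)$. Thus $|a_j|\le2\gamma/\alpha$. Since $|\ell_{-i}|\le\gamma$ at some point of the cube, we get $\|\ell_{-i}\|_\infty\le5d\gamma/\alpha$. Therefore
$$\mathbb E\ell_{-i}^2\le\gamma^2+\frac{25d^2\gamma^2}{\alpha^2}\cdot\frac{\alpha^2}{10d^2}\le4\gamma^2 .$$

Let $h=\ell-S_i$ and $\Delta=1-a_i$. We have $0\le\gamma\le\Delta+2t$, so $|\Delta|\le\Delta+4t$ and
$$\|h\|_{L^2}\le|\Delta|+2\gamma\le3\Delta+8t .$$
The anchor property applied to $h$ gives $-\zeta\le\partial_uh\le-\Delta+\|h\|_{L^2}/6$. Combining the two bounds yields $\|h\|_{L^2}\le16t+6\zeta$. The claim follows from (1). ∎

### A.4 Proof of Theorem 3.3

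Let $|a_i|\ge|a_j|$ be the two largest absolute entries of $a$, and let $I=\{i,j\}$. Apply Lemma 3.1 with $t=\eta$. The event in (3) has probability at most $\alpha\eta/32$, and $\|a_I\|_1\le1/(1-\eta)\le2$.

Outside that event, $\ell\ge1-\eta$ implies
$$\sum_{k\in I}\big(|a_k|-a_kS_k\big)\le\eta+\eta\|a_I\|_1\le3\eta .$$
If $a_j\ne0$, this places each of $S_i,S_j$ in a fixed interval of length at most $3\eta/|a_j|$. By (2),
$$\frac{\alpha\eta}{16}\le\frac{\alpha\eta}{32}+\frac{9\eta^2}{4\alpha^2a_j^2}.$$
Hence $a_j^2\le72\eta/\alpha^3$. In all cases, $\sum_{k\in[d]\setminus\{i\}}|a_k|\le\rho:=9d\sqrt{\eta/\alpha^3}$.

The function $\ell$ takes a value at least $1-\eta$ and a value at most $-1+\eta$. So $|a_i|-|a_0|\ge1-\eta-\rho$. Since also $|a_i|\le1+2\eta$, we obtain $|a_0|\le\rho+3\eta$ and $\big||a_i|-1\big|\le\rho+2\eta$. Thus
$$\|\ell-\mathrm{sgn}(a_i)S_i\|_\infty\le3\rho+5\eta\le32d\sqrt{\eta/\alpha^3}.\qquad∎$$

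### A.5 Proof of Theorem 5.1

We use two elementary rules for the relation $\sqsubseteq$.

- Polynomials $f$ with $0\sqsubseteq f$ are closed under nonnegative linear combinations and under products of boundedly many factors.
- Substituting polynomials of bounded degree into a positive semidefinite quadratic form gives a sum of squares.

The second rule covers expectations of squares with nonnegative weights, and inequalities such as $(\mathbb E[\xi\ell^k])^2\sqsubseteq\mathbb E\xi^2\,\mathbb E\ell^{2k}$ for a fixed random variable $\xi$. In both cases the quadratic form acts on the coefficients of $\ell^k$ as a polynomial in $S$.

Put $\Gamma=4/\alpha$, $\theta=(a_0,a)$ and $\kappa=K\,\mathbb E\ell^{K-1}$.

**Lemma A.1.** On a good sample, the following hold.

1. $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$, and every source satisfies (4).
2. $a^{\mathsf T}\hat\Sigma a\sqsubseteq1$, $\ \|a\|^2\sqsubseteq\Gamma$ and $\|\theta\|^2\sqsubseteq Cd$.
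3. $\sum_{i\in I}\sigma_ia_i\sqsubseteq1+\tau$ for all $|I|\le R$ and all signs $\sigma_i$.
4. $\alpha/2\sqsubseteq\kappa\sqsubseteq2/\alpha$ and $\mathbb E\ell^{2K}\sqsubseteq2/(\alpha K)$.

*Proof.* For part 1, we have $\|\hat\Sigma-\Sigma\|\le3d\zeta\le\alpha/2$. Assumption 2.1 gives $K\,\mathbb ES_i^{K-1}\in[\alpha,1/\alpha]$ and $\mathbb ES_i^{2K}\le1/(2\alpha K)$. So the empirical moment constraints hold with room to spare.

For part 2, each $1-\ell(x^{(j)})^2$ is a product of two constraint polynomials. Hence
$$(\alpha/2)\|a\|^2\sqsubseteq a^{\mathsf T}\hat\Sigma a\sqsubseteq\hat{\mathbb E}\ell^2\sqsubseteq1 .$$
Also $a_0=\hat{\mathbb E}\ell-\langle a,\hat{\mathbb E}S\rangle$, so $a_0^2\sqsubseteq2+2d\Gamma$.

For part 3, apply Lemma 3.1 with $t=\tau/(1+\tau)$, noting that $\zeta<(\alpha t/2)^R$. The claimed linear inequality then holds on the nonempty polyhedron defined by the linear constraints in (4). By Farkas' lemma, its slack is a nonnegative combination of those constraint polynomials and the constant one.

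For part 4, let $k\le K$. The polynomial $(\hat{\mathbb E}-\mathbb E)\ell^{2k}$ is a quadratic form in $\theta^{\otimes k}$ with entries at most $\zeta$ in absolute value. Thus
$$\pm(\hat{\mathbb E}-\mathbb E)\ell^{2k}\sqsubseteq\zeta(d+1)^k\|\theta\|^{2k}\sqsubseteq\zeta(Cd^2)^K\le\alpha/(4K).$$
Combine this with (4). ∎

By part 3, $0\sqsubseteq(1+\tau)^2-a_i^2$. Lemma B.1 therefore certifies any fixed polynomial inequality in $a_i$ that holds on $J=[-1-\tau,1+\tau]$.

By the Weierstrass theorem, choose a polynomial $q$ such that, on $J$,
$$(1-\tau)\min\{\sqrt K,1/|t|\}\le q(t)\le\min\{\sqrt K,1/|t|\}.$$
Let $\chi(t)=1-(1-t^2/\Gamma)^R$. On $J$ we have $0\le\chi\le1$ and $t^2(1-\chi(t))\le\Gamma/R$. For $i\in[d]$, define
$$r_i=a_i\chi(a_i),\qquad v_i=a_i-r_i,\qquad \Lambda_i=a_i^2q(a_i)\chi(a_i).$$
Informally, $r$ keeps the large coefficients, and $\Lambda_i$ is a polynomial substitute for $|r_i|$. Note that $0\sqsubseteq\Lambda_i$.

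**Lemma A.2.** $\sum_{i=1}^d\Lambda_i\sqsubseteq1+\tau$.

*Proof.* For $|I|\le R$ we have the identity
$$1+\tau-\sum_{i\in I}a_i^2q(a_i)=\sum_{\sigma\in\{\pm1\}^I}\Big(1+\tau-\sum_{i\in I}\sigma_ia_i\Big)\prod_{i\in I}\frac{1+\sigma_ia_iq(a_i)}2 .\tag{7}$$
Every factor on the right is certified nonnegative, by Lemma A.1(3) and the bound $|tq(t)|\le1$ on $J$.

Put $\omega_i=a_i^2/\Gamma$ for $i\in[d]$, and $\omega_0=1-\|a\|^2/\Gamma$. These polynomials are certified nonnegative and sum to one. For each tuple $(i_1,\dots,i_R)\in\{0,\dots,d\}^R$, let $I$ be its set of nonzero entries, and multiply (7) by $\omega_{i_1}\cdots\omega_{i_R}$. Now sum over all tuples. The total weight is one, and the tuples containing $i\in[d]$ have total weight $1-(1-\omega_i)^R=\chi(a_i)$. So the left side sums to $1+\tau-\sum_i\Lambda_i$. ∎

**Lemma A.3.** Identity (6) holds. Moreover,
$$0\sqsubseteq\kappa_i\sqsubseteq3/\alpha^2,\qquad g_i^2\sqsubseteq6/(\alpha^2K),\qquad \kappa_i=\kappa+a_ih_i,$$
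where $h_i$ is a polynomial with $h_i^2\sqsubseteq C_K$. The constant $C_K$ depends only on $K$ and $\alpha$.

*Proof.* If $T$ is uniform on $[-1,1]$ and $f$ is a polynomial, integration by parts gives $3\,\mathbb E[Tf(T)]=\mathbb E[\frac32(1-T^2)f'(T)]$. Apply this under $w_iP$, conditionally on $S_{-i}$, to obtain (6).

The function $\ell^{K-1}$ is a square, and $0\le\frac32(1-S_i^2)w_i\le3/(2\alpha)$. So $0\sqsubseteq\kappa_i\sqsubseteq3\kappa/(2\alpha)\sqsubseteq3/\alpha^2$.

Put $\xi_i=3w_iS_i$. Then $\mathbb E\xi_i^2\le(9/\alpha)\mathbb E[w_iS_i^2]=3/\alpha$. Hence $g_i^2\sqsubseteq(3/\alpha)\mathbb E\ell^{2K}\sqsubseteq6/(\alpha^2K)$.

Finally, let $T'$ be independent of $S$ with density $\frac32(1-t^2)$. Then $\kappa_i=K\,\mathbb E(\ell+a_i(T'-S_i))^{K-1}$. So $\kappa_i=\kappa+a_ih_i$ with
$$h_i=K\sum_{j=1}^{K-1}\binom{K-1}j a_i^{j-1}\,\mathbb E\big[(T'-S_i)^j\ell^{K-1-j}\big].$$
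For $0\le k\le K$, the univariate polynomial $1+t^{2K}-t^{2k}$ is nonnegative, hence a sum of squares. Therefore
$$\big(\mathbb E[(T'-S_i)^j\ell^k]\big)^2\sqsubseteq4^j\,\mathbb E\ell^{2k}\sqsubseteq4^j(1+\mathbb E\ell^{2K})\sqsubseteq4^j(1+2/\alpha).$$
Together with $a_i^2\sqsubseteq\Gamma$, this bounds $h_i^2$. ∎

We fix $R\ge\Gamma^2C_K/\tau$ and turn to the theorem.

*Proof of Theorem 5.1.* The matrix $F=\mathbb E[\xi_U\xi_U^{\mathsf T}]$ has trace at most $3m/\alpha$. Let $\Pi$ project onto its eigenvectors with eigenvalue at most $3/(\alpha\tau)$. Then $\Pi$ has rank at least $(1-\tau)m$. For every square-integrable $f$ we have $\|\mathbb E[\Pi\xi_Uf]\|^2\le\|\Pi F\Pi\|\,\mathbb Ef^2$. Taking $f=\ell^K$ and using the second rule,
$$\|\Pi g_U\|^2\sqsubseteq\frac6{\alpha^2\tau K}=O(\tau).\tag{8}$$

Next we compare $g$ with $\kappa v$. Lemma A.3 gives
$$g_i-\kappa v_i=r_i\kappa_i+a_i^2(1-\chi(a_i))h_i .$$
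The second terms satisfy
$$\sum_ia_i^4(1-\chi(a_i))^2h_i^2\sqsubseteq\frac{\Gamma C_K}R\|a\|^2\sqsubseteq\tau .$$

For the first terms, consider the compact set of pairs $(t,k)$ defined by
$$t^2\le(1+\tau)^2,\qquad0\le k\le3/\alpha^2,\qquad t^2k^2\le6/(\alpha^2K).$$
On this set,
$$k^2\le9\alpha^{-4}\min\{1,1/(\sqrt K|t|)\}<20\alpha^{-4}K^{-1/2}q(t).$$
Lemma B.2 gives a certificate for this inequality that does not depend on $d$ or $i$. Substitute $(t,k)=(a_i,\kappa_i)$. The defining inequalities are certified by Lemmas A.1 and A.3, so $\kappa_i^2\sqsubseteq20\alpha^{-4}K^{-1/2}q(a_i)$. By Lemma A.2,
$$\sum_ir_i^2\kappa_i^2\sqsubseteq\sum_ia_i^2\chi(a_i)\kappa_i^2\sqsubseteq20\alpha^{-4}K^{-1/2}\sum_i\Lambda_i\sqsubseteq O(\tau).$$
Thus $\|g-\kappa v\|^2\sqsubseteq O(\tau)$. Combining this with (8) gives the first claim:
$$\frac{\alpha^2}4\|\Pi v_U\|^2\sqsubseteq\kappa^2\|\Pi v_U\|^2\sqsubseteq2\|\Pi g_U\|^2+2\|g-\kappa v\|^2\sqsubseteq O(\tau).$$

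On $J$ we have $q\ge(1-\tau)/(1+\tau)$, so $r_i^2\sqsubseteq\frac{1+\tau}{1-\tau}\Lambda_i$.

For $x\ge0$ we have $3x^2-x^4\le\min\{2x,3x^2\}$, because $2-3x+x^3=(1-x)^2(2+x)$. With $x=|t|\chi(t)$ and $t\in J$, this minimum is at most
$$2t^2\chi(t)\min\{1/|t|,3/2\}\le\frac2{1-\tau}\,t^2\chi(t)q(t).$$
Hence $3r_i^2-r_i^4\sqsubseteq\frac2{1-\tau}\Lambda_i$. Summing both bounds over $U$ and applying Lemma A.2 proves the other two claims. ∎

### A.6 Proof of Theorem 5.2

In this proof, $O(1)$ denotes a bound that depends only on $\alpha$ and not on $\tau$. The symbol $o(1)$ denotes a quantity that tends to zero as $\tau\to0$, uniformly in $d$, $m$, the distribution and the good sample. For a vector $f$ of polynomials, put $[f]=(\tilde{\mathbb E}\|f\|^2)^{1/2}$. This is a seminorm, since $\tilde{\mathbb E}$ is nonnegative on squares.

**Step 1: Coordinates and feasibility.** Let $U$ index the $m$ sources not represented in $\mathcal L$. After sign changes, the linear parts of the functions in $\mathcal L$ form a matrix $(I+\Delta_1,\ \Delta_2)$, with columns split between $U^c$ and $U$. Both $\Delta_1$ and $\Delta_2$ have norm at most $\tau$. Hence
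$$V=\{u:u_{U^c}=H^{\mathsf T}u_U\}\qquad\text{for a matrix }H\text{ with }\|H\|\le2\tau .$$
Use $u_U$ as coordinates on $V$. Then $\partial_u\ell=\langle\bar a,u_U\rangle$ with $\bar a=a_U+Ha_{U^c}$, and $Q$ has matrix $M=m\,\tilde{\mathbb E}[\bar a\bar a^{\mathsf T}]$.

The uniform distribution on $\{S_i:i\in U\}$ defines a pseudo-expectation with $M=I$. It is feasible because, for $u\in V$,
$$\|u_U\|^2\ge\tfrac34\|u\|^2\qquad\text{and}\qquad\tfrac\alpha4u^{\mathsf T}\hat\Sigma^{-1}u\le\tfrac12\|u\|^2 .$$
So the computed solution has $\log\det M\ge-\tau$. Lemma A.1 gives $\|\bar a\|^2\sqsubseteq O(1)$, and hence $\mathrm{tr}\,M=O(m)$.

The law of $G$ is invariant under orthogonal conjugation, so we may take $b=M^{-1/2}\bar a$. Then $\tilde{\mathbb E}[bb^{\mathsf T}]=I/m$. For every real vector $a$, the constraint in (5) gives
$$\|b\|^2=\max_{u\in V,\ Q(u)\le1}\langle a,u\rangle^2\le\Gamma\,a^{\mathsf T}\hat\Sigma a .\tag{9}$$
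This is an inequality between quadratic forms, so $\|b\|^2\sqsubseteq\Gamma$.

**Step 2: Consequences of the determinant bound.** Take $\Pi$ and $r$ from Theorem 5.1, and put $z=\Pi\bar a$. Then $[z-\Pi r]=o(1)$ and $[r]\le1+o(1)$. Hence $[z]\le1+o(1)$.

Let $m'\le\tau m$ be the corank of $\Pi$. The compression of $M$ to $\ker\Pi$ has determinant at most $(\mathrm{tr}\,M/m')^{m'}\le e^{o(1)m}$, read as one if $m'=0$. Let $\lambda_j$ be the eigenvalues of the compression of $M$ to the range of $\Pi$. Fischer's determinant inequality gives $\sum_j\log\lambda_j\ge-o(1)m$. Also $\sum_j\lambda_j=m[z]^2\le(1+o(1))m$. Therefore
$$\sum_j(\sqrt{\lambda_j}-1)^2\le\sum_j(\lambda_j-1-\log\lambda_j)=o(1)m .$$
By Cauchy–Schwarz, $\sum_j|\lambda_j-1|=o(1)m$. In trace norm,
$$\|\Pi M\Pi-I\|_{\rm tr}=o(1)m.\tag{10}$$

In particular, $[z]=1+o(1)$ and $[\Pi r]\ge1-o(1)$. Since $[r]^2=[\Pi r]^2+[r-\Pi r]^2$, it follows that $[r]=1+o(1)$ and $[z-r]=o(1)$.

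The third inequality of Theorem 5.1 now gives $\tilde{\mathbb E}\sum_ir_i^4\ge1-o(1)$. Since $(z_i+r_i)^2\sqsubseteq O(1)$, we have $\tilde{\mathbb E}\sum_i(z_i^2-r_i^2)^2\le O(1)[z-r]^2=o(1)$. We also have $[r\otimes b]\le(1+o(1))[b]=1+o(1)$ and $[(z-r)\otimes b]\le\sqrt\Gamma\,[z-r]=o(1)$. The triangle inequality yields
$$\tilde{\mathbb E}\sum_{i\in U}z_i^4\ge1-o(1),\qquad \tilde{\mathbb E}\big[\|z\|^2\|b\|^2\big]\le1+o(1).\tag{11}$$

**Step 3: A contraction of nearly rank one.** For $i\in U$, let $c_i=M^{1/2}\Pi e_i$, so that $\langle b,c_i\rangle=z_i$. Define
$$\nu_i=\|c_i\|^2=m\,\tilde{\mathbb E}z_i^2,\qquad B_i=m\,\tilde{\mathbb E}[z_i^2bb^{\mathsf T}]\succeq0,\qquad \mu_i=c_i^{\mathsf T}B_ic_i/\nu_i,$$
with $\mu_i=0$ if $\nu_i=0$. Then $\mu_i\nu_i=m\,\tilde{\mathbb E}z_i^4\le O(1)\nu_i$. So $0\le\mu_i\le O(1)$, and also $\mu_i\le\mathrm{tr}\,B_i$.

By (10), the average of $|\nu_i-1|$ over $U$ is $o(1)$. By (11), the average of $\mu_i$ is then at least $1-o(1)$, while that of $\mathrm{tr}\,B_i$ is at most $1+o(1)$. Hence the nonnegative quantity
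$$|\nu_i-1|+(\mathrm{tr}\,B_i-\mu_i)+\|e_i-\Pi e_i\|^2\tag{12}$$
has average $o(1)$.

Since the $\mu_i$ are bounded, the fraction of indices with $\mu_i\ge1/2$ is bounded below in terms of $\alpha$. Fix one such index $i$ for which (12) is $o(1)$, and let $c=c_i/\|c_i\|$. The positive semidefinite matrix $B_i$ has trace $o(1)$ on $c^\perp$, and $c^{\mathsf T}B_ic=\mu_i=O(1)$. Thus
$$\|B_i-\mu_icc^{\mathsf T}\|=o(1).\tag{13}$$

**Step 4: The Gaussian contraction.** This step follows Ma et al. (2016). Let $Z$ be a 3-tensor of unit Frobenius norm, with singular value decomposition $Z=\sum_j\beta_j\,p_j\otimes Z_j$ as an $m\times m^2$ matrix. Put $f_{jk}=\beta_j\langle p_j,b\rangle\langle Z_k,b\otimes b\rangle$. Then
$$\langle Z,b^{\otimes3}\rangle^2=\sum_{j,k}f_{jk}f_{kj}\sqsubseteq\sum_{j,k}f_{jk}^2\sqsubseteq\Gamma^2\sum_j\beta_j^2\langle p_j,b\rangle^2 .$$
So $\tilde{\mathbb E}\langle Z,b^{\otimes3}\rangle^2\le\Gamma^2/m$. By Cauchy–Schwarz for $\tilde{\mathbb E}$, every unit vector $x$ satisfies
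$$\sum_{j,k}\|\Phi(e_je_k^{\mathsf T})x\|^2=\big\|m\,\tilde{\mathbb E}[\langle b,x\rangle b^{\otimes3}]\big\|_F^2\le\Gamma^2 .$$
Lemma B.3 gives $\mathbb E_G\|\Phi(G)\|\le\Gamma\sqrt{2\log(2m)}$.

Write $G=G_0cc^{\mathsf T}+G'$, where $G_0=c^{\mathsf T}Gc$ is standard Gaussian and independent of $G'$. By Jensen's inequality, the same bound holds for $\mathbb E\|\Phi(G')\|$. By Markov's inequality and the Gaussian tail bound, the two events
$$\|\Phi(G')\|\le2\Gamma\sqrt{2\log(2m)},\qquad G_0\ge\tau^{-1}\sqrt{\log(2m)}$$
hold together with probability at least $(2m)^{-O(1/\tau^2)}$. On these events, (13) gives
$$\Phi(G)/G_0=B_i/\nu_i+\Phi(G')/G_0=\mu_icc^{\mathsf T}+o(1)$$
in operator norm. Since $\mu_i\ge1/2$ and $\nu_i=1+o(1)$, the top eigenvector satisfies $\|y-c_i\|=o(1)$, after a possible change of sign.

**Step 5: The anchor property.** For every affine $\ell$ we have $\partial_u\ell=\langle b,y\rangle$. Hence
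$$|\partial_u\ell-a_i|\le\|y-c_i\|\,\|b\|+\|e_i-\Pi e_i\|\,\|\bar a\|+\|H\|\,\|a\| .$$
By (1), (9) and $\hat\Sigma\preceq2\Sigma$, each of $\|b\|$, $\|\bar a\|$ and $\|a\|$ is at most $O(1)\|\ell\|_{L^2}$. So the right side is $o(1)\|\ell\|_{L^2}$. Fix $\tau$ small enough that this factor is at most $1/6$. Then $u$ is an anchor for $S_i$, and the probability in Step 4 is at least $d^{-C}$. ∎

### A.7 Proof of Theorem 5.3

**The main loop.** By Lemma B.4 and Hoeffding's inequality, the first $n_0$ samples are good with probability at least $1-\delta/3$. Condition on a good sample. We show by induction that $\mathcal L$ satisfies the hypothesis of Theorem 5.2.

Every solution of a linear program in the loop is $\zeta$-bounded. If it passes the test, both endpoint events have probability at least $\alpha\eta/16$. By Theorem 3.3 and the choice of $\eta$, it is within $\tau/d$ of a signed source. For $i\ne j$ we have $\hat{\mathbb E}(S_i\pm S_j)^2\ge\alpha$. So, for small $\tau$, such a function passes the second part of the test exactly when its source is new. Every accepted function therefore preserves the induction hypothesis.

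It remains to see that some function is accepted. By Theorem 5.2, each trial produces an anchor for a new source $S_i$, up to sign, with probability at least $d^{-C}$. The functions $\pm S_i$ are feasible for the linear program. By Theorem 3.2, its solution is then within $Cd^{5/2}\zeta\le\eta/2$ of $\pm S_i$. Each endpoint event has probability at least $\alpha\eta/4$ for this solution, so it passes the test. With $n_0$ trials per round, all $d$ rounds succeed with probability at least $1-\delta/3$.

**The final step.** After relabeling and sign changes, the linear parts of the functions in $\mathcal L$ form a matrix $I+\Delta$ with $\|\Delta\|\le\tau$. Hence $\|u'_j-e_j\|\le2\tau$, and (1) shows that $u'_j$ is an anchor for $S_j$.

By Lemma B.4, with probability at least $1-\delta/3$, every affine function bounded by one on all $n$ samples is $\zeta'$-bounded, where
$$\zeta'=C\,\frac{d\log n+\log(1/\delta)}n .$$
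For $n\ge n_0$ we have $1/n\le\zeta'\le\alpha^3/(40d^2)$. Theorem 3.2 gives the stated error.

**Running time.** Program (5) has $d^{O(D)}$ variables and $n_0^{O(D)}$ linear matrix inequalities of size $d^{O(D)}$. We check that it is well conditioned. Center and whiten the sample. By Lemma A.1, the resulting coordinates and the source coordinates are related by affine maps with polynomially bounded coefficients.

The degree-two certificate $\|\theta\|^2\sqsubseteq Cd$ bounds all pseudo-moments by $d^C$. For an interior point, take the feasible distribution from Step 1 of A.6. Shrink each atom $S_i$ by an inverse-polynomial amount, and spread it uniformly over a still smaller cube of inverse-polynomial side in coefficient space. All constraints then hold with margin $d^{-C}$. Expanding in products of Legendre polynomials shows that all the moment matrices are at least $d^{-C}I$.

Thus the feasible set contains a ball of radius $d^{-C}$ in the hyperplane $\tilde{\mathbb E}1=1$. The objective has polynomially bounded range, by the constraint in (5). The ellipsoid method (Grötschel et al., 1988) therefore finds a feasible point of the required accuracy in polynomial time. It also solves the linear programs, whose feasible sets lie between balls of radii $d^{-O(1)}/C$ and $Cd^{O(1)}$ around zero. There are $dn_0+d$ linear programs in all, which gives the claimed bound. ∎

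## B Important Lemmas

**Lemma B.1** (Markov–Lukács). A univariate polynomial that is nonnegative on $[-c,c]$, with $c>0$, equals $f_0(t)+(c^2-t^2)f_1(t)$ for some sums of squares $f_0,f_1$. A univariate polynomial that is nonnegative on $\mathbb R$ is a sum of squares.

**Lemma B.2** (Schmüdgen, 1991). Let $h_1,\dots,h_k$ be real polynomials such that $\Omega=\{h_1\ge0,\dots,h_k\ge0\}$ is compact. Every polynomial that is strictly positive on $\Omega$ equals $\sum_{I\subseteq[k]}f_I\prod_{j\in I}h_j$ for some sums of squares $f_I$.

**Lemma B.3** (Tropp, 2015, Theorem 4.1.1). For fixed symmetric $m\times m$ matrices $N_j$ and independent standard Gaussians $G_j$,
$$\mathbb E\Big\|\sum_jG_jN_j\Big\|\le\Big(2\log(2m)\,\Big\|\sum_jN_j^2\Big\|\Big)^{1/2}.$$

**Lemma B.4** (Talagrand, 1994; Blumer et al., 1989). For $n\ge2$ i.i.d. samples from any distribution on $\mathbb R^d$, each of the following holds with probability at least $1-\delta$, with absolute implied constants.

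1. The empirical and true probabilities of every halfspace differ by $O\big(\sqrt{(d+\log(1/\delta))/n}\big)$.
2. Every halfspace that contains no sample has probability $O\big((d\log n+\log(1/\delta))/n\big)$.
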